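# Who Is Left Out? Representative Quality Scores for Client Recruitment in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**—A federated learning operator can recruit clients by asking each one how far its data is from the population and favoring small reports. The pooled data is then treated as a sample from the population. We ask when this is justified. Under Dirichlet label skew, we prove that exactly one $f$-divergence, up to scale, leaves the recruited pool unbiased for every population: the reverse Kullback–Leibler (KL) divergence. It does so under every recruitment rule, budget and deadline. The forward KL, chi-square, Hellinger and Jensen–Shannon divergences shift the pool toward common labels at every threshold. Every norm is biased on every non-uniform population, and the $L_1$ norm can remove almost all of a rare label. We also give an exactly unbiased score for finite datasets. Finally, we classify the Pitman–Yor models of label skew: an unbiased $f$-divergence exists if and only if the discount parameter is $0$ or $1/2$.

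**Index Terms**—Federated Learning, Client Recruitment, Selection Bias

## 1 Introduction

Federated learning trains a shared model on data that stays on user devices [2]. Before training, the operator must decide which users to enlist. Ruan, Zhang and Joe-Wong [1] formulate this as the **client recruitment** problem. The operator broadcasts an estimate of the population distribution, and each candidate returns its divergence from that estimate. The operator then balances small divergences against data quantity, time and cost.

This framework asks for both *quality* and *representativeness*. Each recruited dataset should resemble the population, and their union should converge to it. The second requirement is handled in [1, Lemma 2] by treating the union as a sample from the population, whichever clients are recruited.

However, the clients were chosen by looking at their data. A rare label is often concentrated in a few clients, and those clients look atypical. Suppose that one of two labels makes up 10% of the population, under Dirichlet skew with concentration 1. Rejecting the worst tenth of the candidates by $L_1$ distance cuts that label to 3.7% of the pool (Section 7). Having more candidates does not remove this error. We therefore ask: *which quality scores can the operator recruit on without biasing the pool?*

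This question faces three **challenges**. First, the optimal recruitment couples all clients through its constraints. Second, the mean of the recruited data generally has no closed form. Third, a uniqueness result must rule out all convex generators, including non-smooth and rapidly growing ones.

The **contributions of this paper** are:

- We show that reverse KL is *exactly representative* under Dirichlet skew, and we determine the effect of an inaccurate reference (Propositions 1 and 2).
- We prove that it is the *only* such $f$-divergence, for each fixed number of labels and each fixed concentration, with no smoothness assumption (Proposition 3).
- We determine the *direction of the bias* of the standard divergences, and bound how much of a rare label survives $L_1$ recruitment (Propositions 4 and 5).
- We give an exact score for *finite datasets*, and show that exactness can require knowing the concentration (Proposition 6).
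- We *classify the power-law models* of skew that admit a representative divergence (Proposition 7).

Section 2 reviews related work and Section 3 recalls the recruitment problem. Sections 4 and 5 set up the model and the question, which Section 6 answers. Section 7 works out an example and Section 8 concludes.

## 2 Related Works

**Client recruitment and selection.** Besides [1], divergence from a reference is used to weight data sources in [5]. Reverse KL appears as a heterogeneity measure for client selection in [6]. Biased participation is known to move the limit of training [7]. Remedies include reweighting to correct for enrollment and participation [8], and choosing clients whose label histograms complement each other [9]. We ask when one scalar report suffices with no correction. To our knowledge, this has not been studied.

**Unbiased estimating equations.** The closest mathematical results are in robust statistics. Kobayashi and Watanabe [10, 11] start from a Bregman divergence and identify models in which weighting observations by that divergence leaves the estimating equation unbiased. Their cases include the Itakura–Saito divergence for gamma laws and the inverse divergence for inverse Gaussian laws. Our two unbiasedness statements are counterparts of these on the simplex. They use Dirichlet conjugacy [12] and a simplex distribution from [13]. Our main additions are the converse results and the ordering of the bias: Propositions 3–5 and the negative parts of Propositions 6 and 7.

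**Classical tools.** The closed forms in Lemma 2 and equation (9) are of the kind surveyed by Diaconis and Zabell [14]. The gamma and inverse Gaussian laws, which underlie our two exceptional models, are also exceptional in Daniels' classification of exact saddlepoint approximations [15]. We do not use that theorem.

## 3 Client Recruitment Background

There are $K$ candidates. Client $k$ holds $n_k$ samples and reports a score $D_k$. A nonzero decision $x\in\{0,1\}^K$ gives it the FedAvg weight $w_k=x_kn_k/n_x$, where $n_x=\sum_k x_kn_k$. The operator in [1] solves

$$\min_{x\in\mathcal F}\ \sum\nolimits_k w_k\big(\gamma_1D_k+\gamma_2n_k^{-1/2}\big)+n_x^{-1/2}. \tag{1}$$

Here $\gamma_1>0$. The set $\mathcal F$ encodes the cost and time limits and does not depend on the reports.

More generally, a *recruitment rule* is a measurable map from the reports to nonnegative weights summing to one. It is *monotone* if each $w_k$ is nonincreasing in $D_k$ when the other reports are fixed.

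**Lemma 1.** *Any rule that solves (1) is monotone.*

*Proof.* Let $w$ and $w'$ be optimal when client $k$ reports $D_k$ and $D_k'$, respectively. Adding the two optimality inequalities gives $(w_k-w_k')(D_k'-D_k)\ge0$. □

## 4 System Modeling

### 4.1 Data Distributions

As in the class-counting method of [1], we assume that all clients share the distribution of features given the label. Only label distributions then matter. The population is $P=(p_1,\dots,p_L)$, with $L\ge2$ and all $p_i>0$.

We use the standard model of label skew [3, 4]. The local distributions $Q_k\sim\mathrm{Dir}(\alpha_kP)$ are independent, where $\mathrm{Dir}(\alpha P)$ has density proportional to $\prod_iq_i^{\alpha p_i-1}$. Its mean is $P$. Its covariance is $\Sigma/(\alpha+1)$, where $\Sigma=\mathrm{diag}(P)-PP^\top$.

The concentrations $\alpha_k>0$, sizes, prices and device types are fixed and arbitrary. The recruited pool has distribution $\bar Q=\sum_kw_kQ_k$. When discussing one client we drop $k$ and write $Q_i$ for its share of label $i$. Clients score $Q$ itself, except in Section 6.4.

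### 4.2 Quality Scores

An *$f$-divergence* is a score

$$D_f(q)=\sum\nolimits_i p_if(q_i/p_i),$$

where $f:(0,\infty)\to[0,\infty)$ is convex, $f(1)=0$ and $f\not\equiv0$. Nonnegativity loses no generality, since subtracting a supporting line at 1 does not change $D_f$. The $L_1$ score of [1] has $f(u)=|u-1|$. The generator

$$\kappa(u)=u-1-\log u$$

gives the *reverse KL divergence* $\mathrm{KL}(P\|q)=\sum_ip_i\log(p_i/q_i)$.

## 5 Problem Formulation

Suppose the operator recruits all clients with $D\le t$ from a large pool of identically distributed candidates of equal size. The pooled distribution converges to

$$P_t=\mathbb E[Q\mid D\le t].$$

We call a score *representative at $P$* if $\mathbb E[Q\mid D]=P$. This is equivalent to $P_t=P$ at every threshold of positive probability. It is also equivalent to

$$\mathbb E\big[(Q-P)e^{-\lambda D}\big]=0\quad\text{for all }\lambda>0. \tag{2}$$

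Both equivalences hold because a finite signed measure on $[0,\infty)$ is determined by its distribution function, and also by its Laplace transform.

**Problem 1.** *Representative Recruitment. Find all $f$-divergences that are representative at every $P$. For other scores, determine which labels lose.*

We will often reduce to two labels. For a population $(r,1-r)$, let $B\sim\mathrm{Beta}(\alpha r,\alpha(1-r))$ be a client's share of the first label. Write

$$d(b)=rf\Big(\frac br\Big)+(1-r)f\Big(\frac{1-b}{1-r}\Big),$$

and let $H(b)$ be the same expression with $\kappa$ in place of $f$. For each $\ell>0$, the equation $H(b)=\ell$ has two solutions $b_-(\ell)<r<b_+(\ell)$, which we call *partners*. Set $b_-(\infty)=0$ and $b_+(\infty)=1$.

**Lemma 2.** *There is a constant $C=C(\alpha,r)>0$ such that, for every bounded measurable $a$,*

$$\mathbb E[(B-r)a(B)]=C\int_0^\infty\big[a(b_+(\ell))-a(b_-(\ell))\big]e^{-\alpha\ell}\,d\ell. \tag{3}$$

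*In particular, if $a$ is the indicator of $[b_-(\ell_-),b_+(\ell_+)]$, then (3) is negative, zero or positive according as $\ell_+<\ell_-$, $\ell_+=\ell_-$ or $\ell_+>\ell_-$.*

*Proof.* The density of $B$ is $Ce^{-\alpha H(b)}/(b(1-b))$, and $H'(b)=(b-r)/(b(1-b))$. Substitute $\ell=H(b)$ on each side of $r$. □

## 6 The Representative Quality Score

### 6.1 Existence

The operator in [1] knows only an estimate $\tilde P$ of the population. In this subsection we allow any positive reference distribution $\tilde P$. Later subsections take $\tilde P=P$.

**Proposition 1.** *Let $D=\mathrm{KL}(\tilde P\|Q)$, and let $\xi$ be an independent exponential variable of mean one. For every bounded measurable $a$,*

$$\mathbb E[(Q-\tilde P)a(D)]=(P-\tilde P)\,\mathbb E[a(D+\xi/\alpha)]. \tag{4}$$

*If $\tilde P=P$, then $D$ is representative, and*

$$\mathbb E[(Q-P)(Q-P)^\top a(D)]=\frac{\Sigma}{\alpha+1}\,\mathbb E\Big[a\Big(D+\frac{\xi}{\alpha+1}\Big)\Big]. \tag{5}$$

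With the correct reference, a reverse KL threshold thus preserves the mean and shrinks the variance between clients by the same factor in every direction. The score does not involve $\alpha$.

*Proof.* By uniqueness of Laplace transforms, it suffices to take $a(D)=e^{-\lambda D}$, which is proportional to $\prod_iQ_i^{\lambda\tilde p_i}$. Reweighting the law of $Q$ by this function gives $\mathrm{Dir}(\alpha P+\lambda\tilde P)$, whose mean is

$$\tilde P+\frac{\alpha}{\alpha+\lambda}(P-\tilde P).$$

Since $\alpha/(\alpha+\lambda)=\mathbb Ee^{-\lambda\xi/\alpha}$, we obtain (4). If $\tilde P=P$, the reweighted covariance is $\Sigma/(\alpha+\lambda+1)$, which gives (5) in the same way. □

These identities carry over to finite pools with arbitrary constraints.

**Proposition 2.** *Suppose each client reports $D_k=\mathrm{KL}(\tilde P\|Q_k)$.*

*(i) If $\tilde P=P$, every recruitment rule satisfies*

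$$\mathbb E[\bar Q\mid\text{reports}]=P,\qquad \mathbb E\big[\|\bar Q-P\|_1\mid\text{reports}\big]\le\Big(L\sum\nolimits_kw_k^2\Big)^{1/2}.$$

*(ii) For any $\tilde P$ and any monotone rule, $\mathbb E\bar Q$ lies on the segment between $P$ and $\tilde P$.*

*Proof.* (i) Given the reports, the weights are fixed and the $Q_k$ are independent with mean $P$. A variable in $[0,1]$ with mean $p_i$ has variance at most $p_i$, so $\bar Q_i$ has conditional variance at most $p_i\sum_kw_k^2$. Sum the standard deviations and use $\sum_i\sqrt{p_i}\le\sqrt L$.

(ii) Condition on the other reports, apply (4) with $a=w_k$, and sum over $k$. This gives $\mathbb E\bar Q-\tilde P=\vartheta(P-\tilde P)$, where

$$\vartheta=\sum\nolimits_k\mathbb E\,w_k(D_1,\dots,D_k+\xi/\alpha_k,\dots,D_K).$$

Monotonicity gives $0\le\vartheta\le1$. □

### 6.2 Uniqueness

**Proposition 3.** *Fix $L\ge2$ and $\alpha>0$. An $f$-divergence is representative at every $P$ if and only if $f=c\kappa$ for some $c>0$.*

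To prove Proposition 3, we first reduce to two labels. This needs care because a label of vanishing probability can still contribute to the score.

**Lemma 3.** *If $D_f$ is representative at every population on $L\geq 3$ labels, then it is representative at every population on two labels, for the same $\alpha$.*

*Proof.* (Lemma 3) Fix $r\in(0,1)$ and $\lambda>0$. Take $P=(\eta r,\eta(1-r),\epsilon,\dots,\epsilon)$ with $\eta=1-(L-2)\epsilon$. Put $s=Q_1+Q_2$ and $B=Q_1/s$. Then $B\sim\mathrm{Beta}(\alpha\eta r,\alpha\eta(1-r))$ is independent of $(Q_3,\dots,Q_L)$.

Since $(1-r)Q_1-rQ_2=s(B-r)$, condition (2) gives $\mathbb E[s(B-r)e^{-\lambda D_f}]=0$. Writing out the density of $(Q_3,\dots,Q_L)$, we get

$$\int G_\epsilon\Big(1-\sum\nolimits_{i\ge3}q_i\Big)\prod\nolimits_{i\ge3}\mu_\epsilon(dq_i)=0. \tag{6}$$

Here $\mu_\epsilon$ is the probability measure on $(0,1)$ with density proportional to $q^{\alpha\epsilon-1}e^{-\lambda\epsilon f(q/\epsilon)}$. The function $G_\epsilon$ vanishes for $s\le0$, and otherwise

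$$G_\epsilon(s)=s^{\alpha\eta}\,\mathbb E\Big[(B-r)\exp\Big(-\lambda\eta rf\big(\tfrac{sB}{\eta r}\big)-\lambda\eta(1-r)f\big(\tfrac{s(1-B)}{\eta(1-r)}\big)\Big)\Big].$$

Before normalization, $\mu_\epsilon$ gives mass at most $\log(1/\delta)$ to $[\delta,1)$. For every $M>1$, its mass on $[\epsilon/M,\epsilon]$ tends to $\log M$ as $\epsilon\to0$. Hence $\mu_\epsilon$ converges to the point mass at zero.

The function $G_\epsilon(s)$ is bounded by one in absolute value and jointly continuous at $(\epsilon,s)=(0,1)$. So (6) yields $G_0(1)=0$, which is (2) for two labels. □

We now prove Proposition 3.

*Proof.* (Proposition 3) Sufficiency is Proposition 1. For necessity, we may take $L=2$ by Lemma 3. For $t>0$, the set $\{d\le t\}$ is an interval around $r$, and by Lemma 2 it must be a sublevel set of $H$. Therefore, for every $r$,

$$d(b)=d(b')\quad\text{whenever }b<r<b'\text{ are partners.} \tag{7}$$

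Let $c_+=f'(1+)\ge0$ and $c_-=-f'(1-)\ge0$. For $u\in(0,1)$, let $u^*>1$ solve $\kappa(u^*)=\kappa(u)$. We take three limits in (7).

*First limit.* Fix $u\in(0,1)$, put $b=ru$, and let $r\to0$. Since $H(rz)/r\to\kappa(z)$ for every $z>0$, the partner satisfies $b'/r\to u^*$. Dividing (7) by $r$ gives

$$f(u)+c_+(1-u)=f(u^*)+c_-(u^*-1). \tag{8}$$

*Second limit.* Fix $v\in(0,1)$, put $b'=1-v$, and let $r\to0$. Then $H(b')\to\log(1/v)$. Write the partner as $b=ru_r$ with $u_r<1$. Since $H(b)=r\kappa(u_r^*)+o(1)$, we have $ru_r^*\to\log(1/v)$. Using (8),

$$d(b)=rf(u_r)+o(1)=rf(u_r^*)+c_-\log(1/v)+o(1).$$

On the other hand, $d(b')=rf((1-v)/r)+f(v)+o(1)$. Thus

$$r\Big[f(u_r^*)-f\Big(\frac{1-v}r\Big)\Big]\to f(v)+c_-\log v.$$

Both arguments on the left tend to infinity, and $r$ times their difference tends to $\kappa(v)>0$. By convexity, the slope $c=f'(\infty)$ is therefore finite, and

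$$f(v)=c\kappa(v)-c_-\log v\qquad(0<v<1).$$

Substitute this into (8) and use $u-\log u=u^*-\log u^*$. On all of $(0,\infty)$ we obtain

$$f=c\kappa-c_-\log+(c_++c_-)\psi,$$

where $\psi=0$ on $(0,1]$ and $\psi(u^*)=1-u$.

*Third limit.* Both $\kappa$ and $-\log$ generate $H$. If $c_++c_->0$, then (7) must therefore hold with $\psi$ in place of $f$. Take $r=1/3$ and let $b\to0$, so that $b'\to1$. This gives $2\psi(3/2)=\psi(3)$.

However, $\kappa(0.6)>0.11>\kappa(1.5)$, so $\psi(3/2)<0.4$. Also $\kappa(0.2)<0.81<\kappa(3)$, so $\psi(3)>0.8$. This contradiction shows that $c_+=c_-=0$, and $f=c\kappa$. □

For two labels and unknown $\alpha$, uniqueness extends to arbitrary acceptance probabilities $a(B)$. If (3) vanishes for every $\alpha$, then $a$ agrees at almost all pairs of partners, so it is almost everywhere a function of reverse KL.

### 6.3 The Bias of Other Scores

Reverse KL is the case in which $h(u)=u^2f''(u)$ is constant. When $h$ is monotone, it decides which labels lose.

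**Proposition 4.** *Let $f$ be twice continuously differentiable with $h$ strictly increasing, and let $p_i<p_j$. Under every monotone rule that uses $D_f$, including (1),*

$$\mathbb E\bar Q_i/p_i\le\mathbb E\bar Q_j/p_j.$$

*At every threshold with $0<\mathbb P(D_f\le t)<1$, we have $P_t(i)/p_i<P_t(j)/p_j$. Both inequalities reverse if $h$ is strictly decreasing.*

Thus the rarer a label is, the smaller the fraction of its share that survives. For any non-uniform population and any such threshold, the rarest label loses share and the most common label gains. Table 1 lists the standard cases.

TABLE 1. Direction of the bias

| Score | $h(u)$, up to scale | Favored labels |
|---|---|---|
| Pearson chi-square | $u^2$ | common |
| Forward KL | $u$ | common |
| Squared Hellinger | $\sqrt u$ | common |
| Jensen–Shannon | $u/(1+u)$ | common |
| Reverse KL | $1$ | none |
| Neyman chi-square | $1/u$ | rare |

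We again begin with two labels. The next lemma does not need $f$ to be normalized at 1.

**Lemma 4.** *Let $f$ be convex and twice continuously differentiable with $h$ strictly increasing, and let $r<1/2$. Then $\mathbb E[(B-r)\mathbf 1_{d(B)\le t}]\le0$ for every $t$. The inequality is strict if $d$ takes values both below and above $t$.*

*Proof.* (Lemma 4) With $u=b/r$ and $v=(1-b)/(1-r)$,

$$\frac{d'(b)}{H'(b)}=\frac{f'(u)-f'(v)}{1/v-1/u}=\frac{\int_v^uh(z)z^{-2}\,dz}{\int_v^uz^{-2}\,dz}.$$

This is an average of $h$ over the interval between $u$ and $v$. For partners $r-\delta_-$ and $r+\delta_+$, the two intervals are

$$I_-=\Big[1-\frac{\delta_-}{r},\ 1+\frac{\delta_-}{1-r}\Big],\qquad I_+=\Big[1-\frac{\delta_+}{1-r},\ 1+\frac{\delta_+}{r}\Big].$$

The value of $H$ is the height at 1 of the chord of $\kappa$ over the corresponding interval. These heights are equal and $\kappa$ is strictly convex, so neither interval properly contains the other.

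Nor can both endpoints of $I_-$ be at least those of $I_+$. Since $r<1/2$, the left endpoints would force $\delta_-<\delta_+$ and the right endpoints would force $\delta_->\delta_+$. Hence both endpoints of $I_-$ are smaller, and so is the average of $h$ over $I_-$.

It follows that $\ell\mapsto d(b_-(\ell))$ has a strictly smaller derivative than $\ell\mapsto d(b_+(\ell))$. Both functions start at $d(r)$, so $d(b_-(\ell))<d(b_+(\ell))$ for all $\ell>0$.

If $t\le d(r)$, the set $\{d\le t\}$ has probability zero. Otherwise it is all of $(0,1)$, or its endpoints satisfy $\ell_+<\ell_-$. Lemma 2 completes the proof. □

*Proof.* (Proposition 4) Condition on all coordinates other than $i$ and $j$. Put

$$r=\frac{p_i}{p_i+p_j}<\frac12,\qquad c=\frac{Q_i+Q_j}{p_i+p_j},\qquad B=\frac{Q_i}{Q_i+Q_j}.$$

Then $c$ is fixed, $B\sim\mathrm{Beta}(\alpha p_i,\alpha p_j)$, and

$$\frac{Q_i}{p_i}-\frac{Q_j}{p_j}=\frac{c\,(B-r)}{r(1-r)}.$$

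Up to a positive factor and an additive constant, $D_f$ is the two-label score of $B$ with generator $u\mapsto f(cu)$. The function $h$ for this generator is $h(cu)$, which is strictly increasing. Lemma 4 gives

$$\mathbb E\big[(Q_i/p_i-Q_j/p_j)\mathbf 1_{D_f\le t}\big]\le0\quad\text{for all }t.$$

A nonincreasing weight is a mixture of threshold indicators. Conditioning on the other reports and summing over clients therefore proves the first claim.

For strictness, note that $t>0$ and choose an interior point $q$ with $D_f(q)=t$. By strict convexity, a small move from $q$ along $e_i-e_j$, in one of the two directions, makes $D_f>t$. Shifting $q$ slightly toward $P$ gives a parallel line on which $D_f$ takes values both below and above $t$. The same holds on all nearby parallel lines, so Lemma 4 is strict with positive probability.

If $h$ is strictly decreasing, the comparison of the two averages reverses, and with it every conclusion. □

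Norms need a separate argument. They include the $L_1$ score of [1] and the earth mover's distance for any ground metric.

**Proposition 5.** *(i) Let $D=\|Q-P\|$ for a norm on the hyperplane $\{z:\sum_iz_i=0\}$. Let $\Gamma$ be the covariance matrix of the uniform distribution on its unit ball. As $t\to0$,*

$$P_t-P=-t^2\,\Gamma\,(1/p_1,\dots,1/p_L)^\top+O(t^3).$$

*Consequently, no norm is representative at any non-uniform $P$.*

*(ii) Let $D=\frac12\|Q-P\|_1$ and $P=(\epsilon,(1-\epsilon)P')$, with $P'$ and $t\in(0,1)$ fixed. Then*

$$\limsup_{\epsilon\to0}\ P_t(1)/\epsilon\le1-(1-t)^\alpha.$$

For example, with $\alpha=0.5$ and $t=0.3$, a sufficiently rare label keeps less than 17% of its share. The bound tends to zero as recruitment becomes more selective.

*Proof.* (i) For small $t$, the accepted points are $P+tz$ with $z$ in the unit ball. The Dirichlet density there is proportional to

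$$1+t\sum\nolimits_i(\alpha-1/p_i)z_i+O(t^2)=1-t\sum\nolimits_iz_i/p_i+O(t^2).$$

The ball is symmetric about zero, so integrating gives the expansion. The kernel of $\Gamma$ consists of the constant vectors. The leading term therefore vanishes only for uniform $P$.

(ii) Write $Q=(Q_1,(1-Q_1)Q')$, where $Q'\sim\mathrm{Dir}(\alpha(1-\epsilon)P')$ is independent of $Q_1$. With $D'=\frac12\|Q'-P'\|_1$,

$$\max(D',Q_1)-\epsilon\le D\le D'+Q_1+\epsilon.$$

Reweighting by $Q_1/\epsilon$ leaves $Q'$ unchanged and replaces $Q_1$ by $V_\epsilon\sim\mathrm{Beta}(1+\alpha\epsilon,\alpha(1-\epsilon))$. Hence

$$\frac{P_t(1)}\epsilon\le\mathbb P(V_\epsilon\le t+\epsilon)\cdot\frac{\mathbb P(D'\le t+\epsilon)}{\mathbb P(D'+Q_1+\epsilon\le t)}.$$

The first factor tends to $1-(1-t)^\alpha$. The second tends to one, because $Q_1\to0$ in probability and the limiting law of $D'$ has positive mass below $t$ and no atom at $t$. □

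### 6.4 Finite Datasets

Suppose now that a client observes only label counts $N\sim\mathrm{Multinomial}(n,Q)$. The score $\mathrm{KL}(P\|N/n)$ is infinite whenever a label is missing. One local random draw avoids this.

**Proposition 6.** *(i) Let the client draw $Q^\circ\sim\mathrm{Dir}(\alpha P+N)$ and report $D=\mathrm{KL}(P\|Q^\circ)$. Then $\mathbb E[N/n\mid D]=P$ for every $n\ge1$. Hence Proposition 2(i) holds for the pooled empirical distribution.*

*(ii) Let $L=2$, and suppose that $p_1$ is not a fraction with denominator at most $n$. A non-constant acceptance probability $a(N_1)$ satisfies $\mathbb E[(N_1-np_1)a(N_1)]=0$ for at most $n-1$ values of $\alpha$.*

Part (ii) shows that the use of $\alpha$ in part (i) cannot be avoided in general.

*Proof.* (i) The draw $Q^\circ$ follows the posterior law of $Q$ given $N$. So $(Q^\circ,N)$ has the law of $(Q,N)$, and $\mathbb E[N/n\mid Q^\circ]=Q^\circ$. Apply Proposition 1 to $Q^\circ$. The proof of Proposition 2(i) then applies unchanged.

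(ii) The beta-binomial probabilities are $\pi_j=\binom nj(\alpha p_1)_j(\alpha p_2)_{n-j}/(\alpha)_n$, in rising factorial notation. Put $J_j=(n-j)(\alpha p_1+j)\pi_j$ and $J_{-1}=0$. Then $J_{j-1}=j(\alpha p_2+n-j)\pi_j$, so $J_{j-1}-J_j=\alpha(j-np_1)\pi_j$. Summation by parts gives

$$\mathbb E[(N_1-np_1)a(N_1)]=\frac{n\alpha p_1p_2}{(\alpha)_n}\sum_{j=0}^{n-1}\binom{n-1}j\big(a(j+1)-a(j)\big)R_j(\alpha), \tag{9}$$

where $R_j(\alpha)=\prod_{i=1}^j(\alpha p_1+i)\prod_{l=1}^{n-1-j}(\alpha p_2+l)$.

The sum is a polynomial in $\alpha$ of degree at most $n-1$, so it suffices to show that it is nonzero. Let $j$ be the least index with $a(j+1)\ne a(j)$, and evaluate at $\alpha=-(j+1)/p_1$. Every $R_{j'}$ with $j'>j$ vanishes there. But $R_j$ vanishes only if $p_1=(j+1)/(j+1+l)$ with $j+1+l\le n$, which we excluded. □

### 6.5 Power-Law Skew

We finally ask whether other models of skew have representative divergences of their own. We use the standard power-law extension of the Dirichlet model [16, 17].

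Fix a *discount* $\sigma\in(0,1)$. Let $S,S_1,S_2,\dots$ be independent positive stable variables with $\mathbb Ee^{-\lambda S}=e^{-\lambda^\sigma}$ and density $\rho$. Set

$$X_i=p_i^{1/\sigma}S_i,\qquad T=\sum\nolimits_iX_i,\qquad Q=X/T.$$

Then reweight the joint law by $\omega(T)$, where $\omega$ is any positive continuous function with $\mathbb E\omega(S)=1$. The choice $\omega(\tau)\propto\tau^{-\theta}$, $\theta>-\sigma$, gives the Pitman–Yor model. The choice $\omega(\tau)\propto e^{-\theta\tau}$, $\theta>0$, gives the normalized generalized gamma model. The Dirichlet model is the Pitman–Yor model with discount zero.

**Proposition 7.** *For $\sigma\in(0,1)$ and any such $\omega$, some $f$-divergence is representative at every population, on every number of labels, if and only if $\sigma=1/2$. In that case the Neyman chi-square $\chi(q)=\sum_i(q_i-p_i)^2/q_i$ is representative.*

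The proof uses two facts about stable laws. First, for $X=p^{1/\sigma}S$ and measurable $G\ge0$,

$$\mathbb E[XG(X)]=p\,c_\sigma\int_0^\infty\mathbb E[G(X+y)]\,y^{-\sigma}dy,\qquad c_\sigma=\frac{\sigma}{\Gamma(1-\sigma)}. \tag{10}$$

This can be checked on $G(x)=e^{-\lambda x}$. Second, put $\beta=\sigma/(1-\sigma)$. The density $\rho$ is positive and continuous on $(0,\infty)$, and for some $A,A'>0$ [18, Section 2.5],

$$\rho(x)\sim Ax^{-1-\beta/2}\exp(-A'x^{-\beta})\qquad\text{as }x\to0. \tag{11}$$

*Proof.* By (10), $\mathbb E[X_i\mid T]/p_i$ does not depend on $i$. Hence $\mathbb E[Q\mid T]=P$.

If $\sigma=1/2$, then $X_i$ has density proportional to $x^{-3/2}e^{-p_i^2/(4x)}$ before reweighting. Given $T=\tau$, the density of $Q$ is therefore proportional to $\prod_iq_i^{-3/2}\cdot e^{-\chi(q)/(4\tau)}$. By continuity its mean is $P$ for every $\tau$. Reweighting by $e^{-\lambda\chi}$ only changes $\tau$, so (2) holds.

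Conversely, suppose that $D=D_f$ is always representative. Take $m$ labels of probability $\epsilon$ and one of probability $1-m\epsilon$. Let $\mathbb P$ be the law of the model, and let $\mathbb P^*$ be its reweighting by $Q_1/\epsilon$. Representativeness says that

$$D\text{ has the same law under }\mathbb P\text{ and }\mathbb P^*. \tag{12}$$

As $\epsilon\to0$, we have the following limits in law.

- Under $\mathbb P$, the variables $T,S_1,\dots,S_m$ become independent. The $S_j$ are stable and $T$ has density $\omega\rho$.
- Under $\mathbb P^*$, by (10), $(T,Q_1)$ converges to a pair $(T,V)$ with density $c_\sigma\omega(\tau)\rho(\tau(1-v))(\tau v)^{-\sigma}$ on $(0,\infty)\times(0,1)$. In the limit, $S_2,\dots,S_m$ are independent stable variables, independent of this pair. By (10) with $p=1$, $T$ again has density $\omega\rho$.

Both limits follow from Scheffé's lemma, since the reweighting functions converge pointwise and their limits integrate to one.

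A rare label $j$ contributes $F_\epsilon(S_j/T)$ to $D$, where $F_\epsilon(z)=\epsilon f(\epsilon^{1/\beta}z)$. This function is convex, is nonincreasing for $z\le\epsilon^{-1/\beta}$, and satisfies

$$F_{c\epsilon}(z)=cF_\epsilon(c^{1/\beta}z)\qquad(c>0). \tag{13}$$

*Step 1: $f'(\infty)$ is finite.* Take $m=1$ and suppose otherwise, so that $\phi(\epsilon)=\epsilon f(1/\epsilon)\to\infty$. The ratio $f(u)/u$ is nondecreasing for $u\ge1$. Under $\mathbb P^*$ we therefore have $D\le Q_1\phi(\epsilon)+O_{\mathbb P^*}(1)$, and so $\mathbb P^*(D\ge\phi(\epsilon))\to0$.

Under $\mathbb P$, for each fixed $z$, we have $D\ge F_\epsilon(z)$ with probability bounded away from zero. By (12), $F_\epsilon(z)<\phi(\epsilon)$ for all small $\epsilon$. Since $z$ is arbitrary, (13) with $c=4$ shows that also $F_\epsilon(z)<\phi(4\epsilon)/4$ for each $z$ and all small $\epsilon$. Hence

$$\mathbb P\big(D\le\phi(4\epsilon)/4+1\big)\to1.$$

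On the event $Q_1\ge1/2$, however, $D\ge\epsilon f(1/(2\epsilon))\ge\phi(4\epsilon)/2$. This event has $\mathbb P^*$-probability bounded away from zero, which contradicts (12).

*Step 2: $F_\epsilon(z)\to Cz^{-\beta}$ for some $C>0$.* Keep $m=1$. Under $\mathbb P^*$, the score converges in law to $g(V)$, where

$$g(v)=f(1-v)+vf'(\infty).$$

By Helly's theorem, every sequence $\epsilon\to0$ has a subsequence along which $F_\epsilon$ converges to a nonincreasing $F:(0,\infty)\to[0,\infty]$ at its continuity points. By (12), $F(S_1/T)$ has the law of $g(V)$.

Since $S_1/T$ has a positive density, this makes $F$ finite and determines it almost everywhere. As a limit of convex functions, $F$ is continuous. So the whole family $F_\epsilon$ converges to $F$, locally uniformly. Passing to the limit in (13) gives $F(z)=Cz^{-\beta}$. If $C=0$, then $g\equiv0$, which forces $f\equiv0$. Thus $C>0$.

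*Step 3: conditioning on $T$.* Fix $\lambda>0$. Put $Y=\varphi(\lambda T^\beta)$, where $\varphi(s)=\mathbb E\exp(-sCS^{-\beta})$. For general $m$, the limit of (12) reads

$$\mathbb E[Y^m]=\mathbb E\big[e^{-\lambda g(V)}Y^{m-1}\big]\qquad(m\ge1).$$

The variable $Y$ is a bounded, strictly monotone function of $T$. Polynomial approximation therefore gives $\mathbb E[e^{-\lambda g(V)}\mid T]=Y$. Applying this to all rational $\lambda$, we find that for almost every $\tau$,

$$\text{given }T=\tau,\quad\tau^{-\beta}g(V)\text{ has the law of }CS^{-\beta}. \tag{14}$$

*Step 4: the limit $\tau\to0$.* Given $T=\tau$, the variable $U=\tau^{-\beta}V$ has density proportional to

$$u^{-\sigma}\cdot\frac{\rho(\tau(1-\tau^\beta u))}{\rho(\tau)},\qquad 0<u<\tau^{-\beta}.$$

Put $\zeta=(1-\tau^\beta u)^{-\beta}-1\ge\beta\tau^\beta u$. By (11), the ratio equals

$$(1+o(1))\,(1+\zeta)^{1/\beta+1/2}\exp(-A'\tau^{-\beta}\zeta),$$

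uniformly in $u$. It tends to $e^{-A'\beta u}$ and is at most $2e^{-A'\beta u/2}$ for small $\tau$. So $U$ converges in law to a gamma variable of shape $1-\sigma$.

The quotient $g(v)/v$ has a finite limit as $v\to0$. By (14), that limit is positive and $S^{-\beta}$ is a gamma variable of shape $1-\sigma$. Changing variables gives $\rho(x)\propto x^{-1-\sigma}\exp(-c'x^{-\beta})$ for some $c'>0$. Comparison with (11) yields $\sigma=\beta/2$, that is, $\sigma=1/2$. □

## 7 Performance Evaluation

We illustrate the size of the bias with an exact calculation for two labels, taking $r=0.1$ under Dirichlet skew. If the recruited clients are those with $B\le b$, Lemma 2 gives the pool's minority share as

$$r-\frac{b^{\alpha r}(1-b)^{\alpha(1-r)}}{\alpha\int_0^bz^{\alpha r-1}(1-z)^{\alpha(1-r)-1}\,dz}.$$

The set $\{B\le0.4\}$ is a threshold set for the $L_1$, Pearson, forward KL, Hellinger and Jensen–Shannon scores, since each has $d(0)\le d(0.4)$. The set $\{B\le0.2\}$ is a threshold set for the first two.

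TABLE 2. Pool share of a label that makes up 10% of the population

| $\alpha$ | $b$ | Candidates recruited | Share in the pool | Share under reverse KL |
|---|---|---|---|---|
| 1 | 0.4 | 90.1% | 3.7% | 10% |
| 1 | 0.2 | 83.9% | 1.8% | 10% |
| 10 | 0.4 | 99.0% | 9.6% | 10% |
| 10 | 0.2 | 86.6% | 7.2% | 10% |

The last column holds at every recruitment rate. When $P$ is uniform, every score that treats labels symmetrically is representative. Balanced benchmarks, such as the image experiments in [1], therefore cannot reveal this bias.

## 8 Conclusion

Whether a recruited pool represents the population depends on how quality is measured. Under Dirichlet skew, reverse KL is the only $f$-divergence that preserves every population, and it can replace the $L_1$ report in [1] without changing the recruitment algorithms. Among Pitman–Yor models with discount in $[0,1)$, a representative divergence exists only at $0$ and $1/2$.

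These results concern the recruited data under the stated models, and we have not measured the effect on trained accuracy. Reverse KL is also sensitive to very small label shares, so it may recruit clients with a larger individual $L_1$ distance. Future work may quantify this tradeoff and extend the classification to all exchangeable models of label skew.
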